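# How Many Grids Can One Function Deceive? A Sharp Smoothness Threshold for Cross Validation in Gaussian Process Interpolation with the Brownian Motion Prior

Claude

*Autonomous unpublished manuscript*

## Abstract

Credible intervals in Gaussian process (GP) interpolation depend on a scale parameter estimated from the data. A function can vanish at the design points and be large between them, so calibration guarantees for a fixed function usually assume self-similarity. We ask how many of the equispaced grids $\{n/N\}$ one function can deceive in this way. For the Brownian motion kernel, the answer changes at Hölder smoothness $3/2$. Consider the ratio of the integrated squared error to the integrated posterior variance given by interior cross-validation. For *every* non-linear function of smoothness at least $3/2$, this ratio is at least $1/10-o(1)$ for almost all $N$, and it exceeds $K$ only on a set of $N$ of upper density $O(K^{-1/4})$. The numbers $3/2$, $1/10$ and $1/4$ are optimal. No quasi-uniform sequence of designs has a lower threshold, and nested designs fail at every smoothness below $2$. The proof, a large sieve argument, also gives matching lower bounds for the cross-validation and maximum likelihood estimators at most sample sizes.

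## 1 Introduction

GP interpolation predicts an unknown function $f$ from $N$ exact evaluations. It returns a posterior mean $m_N$ and a posterior variance $\sigma^2k_N$, where $\sigma^2$ is the scale of the prior. The resulting credible intervals are useful if $\sigma^2k_N$ is of the same order as $(f-m_N)^2$. Since $k_N$ is determined by the design alone, this depends on how $\sigma^2$ is estimated.

### 1.1 Scale parameter estimation

Naslidnyk et al. (2025) compared three estimators for the Brownian motion kernel: maximum likelihood (ML), leave-one-out cross-validation (CV), and interior cross-validation (ICV). They showed that these adapt to smoothness up to $1$, $3/2$ and $2$, respectively, and proved calibration in expectation when $f$ is a fractional Brownian motion or its integral. For a fixed function they obtained upper bounds on the estimators. Matching lower bounds and calibration were left open, with the expectation that further assumptions on $f$ would be needed.

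At any one sample size, some assumption is indeed needed, because adding a function that vanishes on the grid changes the error without changing the data. However, equispaced grids are not nested, and a function hidden from one of them may be exposed by the next. This leads to our question:

> *Can a single function deceive cross-validation on a substantial proportion of all equispaced grids?*

### 1.2 Contributions

We show that for ICV this is possible exactly when the Hölder smoothness $s$ is below $3/2$. The table summarises the results for all three estimators. "Safe" means that the sample sizes at which the squared error is underestimated by a factor $K$ have upper density $O(K^{-1/4})$.

| Estimator | Adapts up to | Safe for every non-linear $f$ with | Unsafe for some $f$ with |
|---|---|---|---|
| ML | $1$ | $s>2/3$ | $s<1/2$ |
| CV | $3/2$ | $s>1$ and $f'(1)\neq0$ | $s<1$ |
| ICV | $2$ | $s\ge3/2$ | $s<3/2$ |

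The threshold has a simple explanation. The first $M$ grids leave gaps of length about $1/M$ next to $0$ and other simple fractions. A bump of smoothness $s$ in such a gap has $L^2$ norm $M^{-s-1/2}$. On the other hand, the curvature of a non-linear function contributes at least a multiple of $M^{-2}$ to the residuals. These quantities balance at $s=3/2$. Our main estimate shows that, for $s>1$, nothing of larger order than this one bump can be hidden from a positive proportion of the grids.

Sections 2 and 3 give the background and setting. Section 4 determines the rates of the estimators, and Section 5 treats calibration, its sharpness, and smoother kernels. Section 6 concludes, and Section 7 contains the proofs.

### 1.3 Related work

**Random setting.** Bachoc et al. (2017) analyse CV for a correctly specified Ornstein–Uhlenbeck model. Karvonen (2021) and Naslidnyk et al. (2025) obtain rates in expectation under misspecified smoothness. These results average over $f$, whereas we fix $f$ and average over $N$.

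**Deterministic setting.** Karvonen et al. (2020) bound how quickly ML can become overconfident; see also Wang (2021). Smoothness and lengthscale estimation are studied by Karvonen (2023) and Pramanick and Karvonen (2026). In noisy models, adaptive confidence statements cannot hold uniformly over smoothness classes (Low, 1997). Positive results use self-similarity or polished tail conditions (Giné and Nickl, 2010; Szabó et al., 2015; Sniekers and van der Vaart, 2015). Our counterexamples use the device, familiar from that literature, of placing features at widely separated scales. We know of no earlier result that calibrates a scale estimator on equispaced grids for all non-linear members of a Hölder class.

**Sampling on many grids.** Ditzian and Prymak (2014) recover moduli of smoothness from the values on all dyadic grids together, and Cont and Das (2023) study how quadratic variation depends on the partitions. Averaging Riemann sums over the number of nodes goes back at least to Marcinkiewicz and Salem (1940). Here the integrand itself changes with the grid. We handle this with two tools from number theory: passing to a complementary divisor, as in Hooley (1975), and the Sobolev inequality in Gallagher's (1967) proof of the large sieve.

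## 2 Background

### 2.1 Gaussian process interpolation

Let $f:[0,1]\to\mathbb R$ be continuous with $f(0)=0$. We observe $f_n=f(x_n)$ on a partition $\mathcal P_N$ given by $0=x_0<x_1<\dots<x_N=1$. Under the centred prior with kernel $\sigma^2\min(x,x')$, the posterior mean $m_N$ is the piecewise linear interpolant. The posterior variance is $\sigma^2k_N$, where

$$k_N(x)=\frac{(x-x_{n-1})(x_n-x)}{x_n-x_{n-1}},\qquad x\in[x_{n-1},x_n].$$

### 2.2 Kernel parameter estimation

Let $m_{\setminus n}$ and $k_{\setminus n}$ be computed without the $n$th observation. Then

$$\hat\sigma^2_{\rm ML}=\frac1N\sum_{n=1}^N\frac{(f_n-f_{n-1})^2}{x_n-x_{n-1}},\qquad \hat\sigma^2_{\rm CV}=\frac1N\sum_{n=1}^N\frac{[f_n-m_{\setminus n}(x_n)]^2}{k_{\setminus n}(x_n)},$$

and $\hat\sigma^2_{\rm ICV}$ omits the terms $n=1$ and $n=N$ from $\hat\sigma^2_{\rm CV}$. For $x_n=n/N$, put $d_n=f_{n+1}-2f_n+f_{n-1}$. The formulas in Naslidnyk et al. (2025, Section 8.1) become

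$$\hat\sigma^2_{\rm ML}=\sum_{n=1}^N(f_n-f_{n-1})^2,\quad \hat\sigma^2_{\rm ICV}=\frac12\sum_{n=2}^{N-1}d_n^2,\quad \hat\sigma^2_{\rm CV}=\hat\sigma^2_{\rm ICV}+\frac{d_1^2}2+(f_N-f_{N-1})^2. \tag{1}$$

## 3 Setting

### 3.1 Sequences of partitions

Partitions are equispaced unless stated otherwise. A sequence of partitions is *quasi-uniform* if the ratio of the longest to the shortest subinterval is bounded. It is *nested* if $\mathcal P_N\subset\mathcal P_{N+1}$ for all $N$.

### 3.2 Hölder spaces

Write $s=l+\alpha$, with $l\ge0$ an integer and $0<\alpha\le1$. Let $\mathcal C^s=C^{l,\alpha}$ be the space of functions whose $l$th derivative is $\alpha$-Hölder continuous. On $[0,1]$ we take $s\le2$, since smoother functions belong to $\mathcal C^2$. For $f\in\mathcal C^s$ and quasi-uniform partitions, Naslidnyk et al. (2025, Sections 4.1 and 4.3) prove

$$\hat\sigma^2=O\big(N^{1-2\min\{s,\bar s\}}\big),\qquad \bar s=1,\ \tfrac32,\ 2\ \text{ for ML, CV, ICV}. \tag{2}$$

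### 3.3 Modulus of smoothness

Expand $g(x)=f(x)-xf(1)=\sum_{\nu\ge1}c_\nu\sqrt2\sin(\pi\nu x)$ in $L^2$, and define

$$\omega_N^2=\sum_{\nu\ge1}c_\nu^2\min\Big\{1,\frac{\nu}{2N}\Big\}^4 .$$

Up to constants, $\omega_N$ is the second-order $L^2$ modulus of smoothness, at step $1/N$, of the odd periodic extension of $g$. The sequence $N^2\omega_N$ is non-decreasing, and it is positive unless $f$ is linear. Put

$$\varepsilon_N=\begin{cases}N^{-s-1/2}&\text{if } s>1,\\ N^{-3/2}\log N&\text{if } s=1,\\ N^{-3s/2}&\text{if } s<1.\end{cases}$$

We use either of two hypotheses on $f\in\mathcal C^s$:

- **(H1)** $s\ge3/2$ and $f$ is not linear.
- **(H2)** $\omega_N/\varepsilon_N\to\infty$.

The first places no restriction on how the energy of $f$ is spread over locations or frequencies. The second covers rougher functions. It is weaker, by a power of $N$, than the self-similarity condition $\omega_N\ge cN^{-s}$.

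### 3.4 Sets of sample sizes

The upper density of $\mathcal N\subset\mathbb N$ is $\overline{\rm dens}\,\mathcal N=\limsup_{M\to\infty}\#(\mathcal N\cap[1,M])/M$. A relation holds *for almost all $N$* if it holds as $N\to\infty$ outside a set of upper density zero. We write $a_N=\Theta_{\rm d}(b_N)$ if

$$\overline{\rm dens}\{N:a_N/b_N\notin[K^{-1},K]\}\to0\qquad\text{as }K\to\infty .$$

## 4 Main results

The first theorem gives asymptotic formulas for the ICV estimator and the error. Define

$$\phi(\xi)=2-\tfrac23\sin^2(\pi\xi)-2\frac{\sin^2(\pi\xi)}{(\pi\xi)^2}.$$

**Theorem 1 (Rate of ICV).** *Suppose that $f\in\mathcal C^s$ satisfies (H1) or (H2). For almost all $N$,*

$$\hat\sigma^2_{\rm ICV}=8N\sum_{\nu\ge1}c_\nu^2\sin^4\Big(\frac{\pi\nu}{2N}\Big)+o(N\omega_N^2),\qquad \|f-m_N\|_2^2=\sum_{\nu\ge1}c_\nu^2\,\phi\Big(\frac{\nu}{2N}\Big)+o(\omega_N^2). \tag{3}$$

*There are absolute constants $c,C>0$ such that $c\omega_N^2\le\|f-m_N\|_2^2\le C\omega_N^2$ and $\hat\sigma^2_{\rm ICV}\le CN\omega_N^2$ for almost all $N$, and*

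$$\overline{\rm dens}\{N:\hat\sigma^2_{\rm ICV}<\eta N\omega_N^2\}\le C\eta^{1/4}\qquad\text{for all }\eta>0. \tag{4}$$

*In particular, $\hat\sigma^2_{\rm ICV}=\Theta_{\rm d}(N\omega_N^2)$.*

*Proof.* See Section 7.2. ∎

**Theorem 2 (Rate of CV).** *If $f\in\mathcal C^s$ with $s>1$ and $f'(1)\ne0$, then $\hat\sigma^2_{\rm CV}=\Theta_{\rm d}(N\omega_N^2+N^{-2})$. If $s\le1$ and (H2) holds, then Theorem 1 remains true with CV in place of ICV.*

*Proof.* See Section 7.2. ∎

These theorems give lower bounds matching (2) over the whole range of smoothness.

**Corollary 3 (Matching lower bounds).** *Suppose that $f\in\mathcal C^s$ and $\omega_N\ge cN^{-s}$ for some $c>0$. In the case of CV with $s>3/2$, suppose also that $f'(1)\neq0$. Then each of the three estimators is $\Theta_{\rm d}(N^{1-2\min\{s,\bar s\}})$.*

*Proof.* See Section 7.2. ∎

## 5 Consequences for credible intervals

We measure calibration by

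$$R_N=\frac{\int_0^1[f(x)-m_N(x)]^2\,dx}{\hat\sigma^2\int_0^1k_N(x)\,dx},$$

with $R_N=\infty$ if $\hat\sigma=0$. Large values indicate overconfidence and small values underconfidence. On equispaced grids, $R_N=6N\|f-m_N\|_2^2/\hat\sigma^2$.

### 5.1 Calibration at most sample sizes

**Theorem 4 (Calibration of ICV).** *Suppose that $f\in\mathcal C^s$ satisfies (H1) or (H2). Then $R_N^{\rm ICV}\ge1/10-o(1)$ for almost all $N$, and, with an absolute constant $C$,*

$$\overline{\rm dens}\{N:R_N^{\rm ICV}>K\}\le CK^{-1/4}\qquad\text{for all }K>0. \tag{5}$$

*The constant $1/10$ is attained by every non-linear $f\in C^2([0,1])$. For each $s\in[3/2,2)$, some $f\in\mathcal C^s$ satisfies the reverse of (5), with another constant, for all large $K$.*

*Proof.* See Section 7.3. ∎

**Theorem 5 (Overconfidence of CV and ML).** *Let $f\in\mathcal C^s$. The bound (5) holds for $R_N^{\rm CV}$ if $s>1$ and $f'(1)\ne0$. It holds for $R_N^{\rm ML}$ if $s>2/3$ and $f\neq0$.*

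*Proof.* See Section 7.3. ∎

The ratio also controls pointwise coverage. For $u>0$, the set $\{x:Nk_N(x)<u\}$ has measure at most $4u$. Applying Chebyshev's inequality on its complement and taking $u=\sqrt{R_N}/(4z)$ gives

$$\operatorname{Leb}\big\{x:|f(x)-m_N(x)|>z\hat\sigma\sqrt{k_N(x)}\big\}\le4u+\frac{R_N}{6z^2u}\le\frac{2\sqrt{R_N}}{z}.$$

Now let $z_N\to\infty$ arbitrarily slowly. Whenever (5) holds, $R_N\le z_N$ for almost all $N$. For those $N$, the intervals $m_N\pm z_N\hat\sigma\sqrt{k_N}$ cover $f$ on a set of measure $1-o(1)$.

### 5.2 Limits imposed by the design

The thresholds for CV and ICV cannot be lowered by choosing other quasi-uniform partitions.

**Theorem 6 (Sharpness).** *Fix quasi-uniform partitions and one of the three estimators, and let $s<\bar s-1/2$. There is a non-linear $f\in\mathcal C^s$, with $f(x)=x$ near $1$, such that $R_N\to\infty$ along a set of upper density one.*

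*Proof.* See Section 7.4. ∎

For nested partitions the failure extends to all $s<2$, and it affects nearly the whole domain.

**Theorem 7 (Nested designs).** *Suppose that the partitions are quasi-uniform and $\#(\mathcal P_1\cup\dots\cup\mathcal P_M)=O(M^\rho)$ for some $\rho\in[1,2]$. For every $s<2/\rho$, there are $f\in\mathcal C^s$ and a set $\mathcal N$ of upper density one such that, for every $z>0$,*

$$\operatorname{Leb}\big\{x:|f(x)-m_N(x)|\le z\hat\sigma_{\rm ICV}\sqrt{k_N(x)}\big\}\to0\qquad\text{along }\mathcal N .$$

*This covers all $s<2$ for nested partitions, and all $s<1$ for any quasi-uniform partitions.*

*Proof.* See Section 7.4. ∎

### 5.3 Smoother kernels

The gap of half a derivative between the threshold and the limit of adaptation is not special to Brownian motion. Let $\mathbb T=\mathbb R/\mathbb Z$ and $e(x)=e^{2\pi ix}$. For an integer $\tau\ge1$, consider the periodic spline kernel $\sum_{\nu\neq0}\nu^{-2\tau}e(\nu(x-x'))$, with a flat prior on an additive constant. The design points are $n/N$. There is no boundary, so no terms need to be removed from CV.

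**Theorem 8 (Periodic splines).** *Let $f\in\mathcal C^s(\mathbb T)$ be non-constant, with $s>2\tau-1/2$. There are $c,C>0$, depending only on $\tau$, such that $R_N^{\rm CV}\ge c$ for almost all $N$ and*

$$\overline{\rm dens}\{N:R_N^{\rm CV}>K\}\le CK^{-1/(4\tau)}\qquad\text{for all }K>0 .$$

*If $s<2\tau-1/2$, then for some $f\in\mathcal C^s(\mathbb T)$ we have $R_N^{\rm CV}\to\infty$ along a set of upper density one.*

*Proof.* See Section 7.5. ∎

## 6 Conclusion and future work

On equispaced grids, ICV is calibrated at most sample sizes for every non-linear function of smoothness at least $3/2$, the point at which CV stops adapting. The guarantee comes from the way the grids change with $N$, and it is lost for nested designs. It does not certify any particular $N$.

Two questions remain unresolved:

- For ML, we have not decided the range $1/2\le s\le2/3$.
- If one asks only that ICV intervals cover $f$ at most points, our results place the threshold between $1$ and $3/2$ without determining it.

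## 7 Proofs

### 7.1 Sampling a function on most grids

Let $F\in\mathcal C^s(\mathbb T)$ be real, with $s>0$. Let $V_\Lambda$ be the de la Vallée Poussin mean. Its Fourier multiplier lies in $[0,1]$, equals $1$ for $|\nu|\le\Lambda$, and vanishes for $|\nu|\ge2\Lambda$. By Jackson's theorem, there is $L>0$ such that

$$\|F-V_\Lambda F\|_\infty\le L\Lambda^{-s}\qquad\text{for all integers }\Lambda\ge1. \tag{6}$$

We also use Bernstein's inequality, $\|P'\|_\infty\le2\pi\Lambda\|P\|_\infty$ for trigonometric polynomials of degree at most $\Lambda$. For both facts, see DeVore and Lorentz (1993).

Fix an integer $\kappa\ge2$, and put

$$\Omega_q^2=\sum_{\nu\in\mathbb Z}|\hat F(\nu)|^2\min\{1,|\nu|/q\}^{2\kappa}.$$

A *filter* is a real signed measure $\mu$ on $\mathbb R$ that annihilates polynomials of degree less than $\kappa$ and satisfies $\int(1+|t|)^\kappa\,d|\mu|(t)\le A$ for some constant $A$. By Taylor's theorem, $\hat\mu(\xi)=\int e(\xi t)\,d\mu(t)$ satisfies

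$$|\hat\mu(\xi)|\le C\min\{1,|\xi|\}^\kappa,\qquad|\hat\mu'(\xi)|\le C\min\{1,|\xi|\}^{\kappa-1}. \tag{7}$$

Define $T_hF(x)=\int F(x+ht)\,d\mu(t)$ and

$$Q_q(\mu)=\frac1q\sum_{n=0}^{q-1}\big[T_{1/q}F(n/q)\big]^2,\qquad \bar Q_q(\mu)=\|T_{1/q}F\|_2^2=\sum_\nu|\hat F(\nu)|^2|\hat\mu(\nu/q)|^2 .$$

Throughout this subsection, $M\ge4$ is a power of two, $\Lambda_j=2^{j-2}M$, and $J$ is the least integer with $2^J\ge M^{1/2}$. Summing a geometric series in each of the three cases of Section 3.3 gives

$$M^{-1/2}\sum_{j=0}^J2^j\Lambda_j^{-s}+\Lambda_J^{-s}\le C_s\varepsilon_M. \tag{8}$$

**Proposition 9 (Large sieve inequality).** *With $C$ depending only on $A$, $\kappa$ and $s$,*

$$\Big(\frac1M\sum_{M\le q<2M}|Q_q(\mu)-\bar Q_q(\mu)|^2\Big)^{1/2}\le C\big(L\varepsilon_M\Omega_M+L^2\varepsilon_M^2\big).$$

*Proof.* We decompose $F$ into frequency bands, estimate each band, and then treat the tail.

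*Decomposition.* Let $F_j=V_{\Lambda_j}F$. The polynomial $(T_hF_0)^2$ has degree less than $M$, so its $q$-point Riemann sum is exact for $q\ge M$. For $1\le j\le J$, put

$$u_j(\cdot,h)=(T_hF_j)^2-(T_hF_{j-1})^2=T_h(F_j-F_{j-1})\cdot T_h(F_j+F_{j-1}).$$

This is a trigonometric polynomial of degree less than $2^jM$.

Let $0<h\le2/M$. By (6), the first factor has supremum norm at most $CL\Lambda_j^{-s}$. By Bernstein's inequality, its $h$-derivative has supremum norm at most $CL\Lambda_j^{1-s}$.

By (7), the second factor has $L^2$ norm at most $C\Omega_M$. Differentiating it in $h$ gives the multiplier $\nu\hat\mu'(\nu h)$, and

$$|\nu\hat\mu'(\nu h)|\le C\max\{M,|\nu|\}\min\{1,|\nu|/M\}^\kappa .$$

Its $h$-derivative therefore has $L^2$ norm at most $C\Lambda_j\Omega_M$. With $\Delta=1/(2^jM)$, we conclude that

$$\|u_j(\cdot,h)\|_2+\Delta\|\partial_hu_j(\cdot,h)\|_2\le CL\Lambda_j^{-s}\Omega_M. \tag{9}$$

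*One frequency band.* The error of the $q$-point Riemann sum of $u_j(\cdot,1/q)$ is

$$X_{j,q}=\sum_{0<|r|<2^j}\hat u_j(rq,1/q).$$

Applying the Cauchy–Schwarz inequality and collecting terms by $\nu=rq$ gives

$$\sum_{M\le q<2M}|X_{j,q}|^2\le2^{j+1}\sum_{0<|\nu|<2^jM}\ \sum_{\substack{M\le q<2M\\ q\mid\nu}}|\hat u_j(\nu,1/q)|^2. \tag{10}$$

For fixed $\nu$, the points $1/q$ with $q\mid\nu$ are integer multiples of $1/|\nu|$, and $1/|\nu|>\Delta$. Hence the intervals $[1/q,1/q+\Delta]$ are disjoint subsets of $(0,2/M]$. On each of them, apply

$$|G(h_0)|^2\le\frac2\Delta\int_{h_0}^{h_0+\Delta}\big(|G|^2+\Delta^2|G'|^2\big)$$

to $G=\hat u_j(\nu,\cdot)$. Summing over $\nu$ with Parseval's identity and using (9), we bound (10) by

$$\frac{2^{j+2}}\Delta\int_0^{2/M}\big(\|u_j(\cdot,h)\|_2^2+\Delta^2\|\partial_hu_j(\cdot,h)\|_2^2\big)\,dh\le C4^jL^2\Lambda_j^{-2s}\Omega_M^2 .$$

Let $X_q=\sum_{j=1}^JX_{j,q}$. This is the value of $Q_q-\bar Q_q$ for the function $F_J$. By Minkowski's inequality and (8), its root mean square over $M\le q<2M$ is at most $CL\varepsilon_M\Omega_M$.

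*The tail.* As functions of $F$, both $Q_q^{1/2}$ and $\bar Q_q^{1/2}$ are seminorms bounded by $A\|F\|_\infty$. Replacing $F_J$ by $F$ therefore changes each of them by at most $t=AL\Lambda_J^{-s}\le CL\varepsilon_M$. For $F_J$ we have $\bar Q_q\le C\Omega_M^2$ and $Q_q\le C\Omega_M^2+|X_q|$. Thus, for $F$,

$$|Q_q-\bar Q_q|\le C\big(|X_q|+t\Omega_M+t^2\big),$$

which completes the proof. ∎

The quantity $\bar Q_q$ can itself be small when the dominant frequencies of $F$ lie near multiples of $q$. The next lemma shows that this is rare. Write $\langle\xi\rangle$ for the distance from $\xi$ to $\mathbb Z$.

**Lemma 10 (Aliasing).** *Suppose that $|\hat\mu(\xi)|\ge a\langle\xi\rangle^\kappa$ for some $a>0$, and that $\Omega_M>0$. The proportion of $q\in[M,2M)$ with $\bar Q_q(\mu)<\eta\Omega_M^2$ is at most*

$$C_{a,\kappa}\,\eta^{1/(2\kappa)}+C_sL^2\varepsilon_M^2/\Omega_M^2 .$$

*Proof.* Put $\beta=(2\eta/a^2)^{1/(2\kappa)}$. We may assume $\beta\le1/4$, since otherwise the claim is trivial. Say that $q$ *aliases* $\nu$ if $\langle\nu/q\rangle<\beta\min\{1,|\nu|/M\}$. This never happens when $|\nu|\le M/2$.

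If $|\nu|>M/2$, aliasing requires $|\nu|/q$ to lie within $\beta$ of an integer $r$ with $1\le r\le2|\nu|/M$. Consecutive values of $|\nu|/q$ differ by at least $|\nu|/(4M^2)$. Each $r$ therefore accounts for at most $1+8\beta M^2/|\nu|$ values of $q$. The proportion of $q$ that alias $\nu$ is thus at most $16\beta+2\min\{1,|\nu|/M^2\}$.

Give $\nu$ the weight $|\hat F(\nu)|^2\min\{1,|\nu|/M\}^{2\kappa}$, so that the total weight is $\Omega_M^2$. If $q$ aliases at most half of this weight, then $\bar Q_q\ge\frac12a^2\beta^{2\kappa}\Omega_M^2=\eta\Omega_M^2$. By Markov's inequality, the remaining $q$ have proportion at most

$$32\beta+\frac4{\Omega_M^2}\sum_{|\nu|>M/2}|\hat F(\nu)|^2\min\{1,|\nu|/M^2\}.$$

By (6), $\sum_{|\nu|\ge2\Lambda}|\hat F(\nu)|^2\le L^2\Lambda^{-2s}$. Splitting at the points $2\Lambda_j$, we bound the sum in the last display by

$$L^2\Big(M^{-1}\sum_{j=0}^{J-1}2^j\Lambda_j^{-2s}+\Lambda_J^{-2s}\Big).$$

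This is at most $C_sL^2\varepsilon_M^2$ by (8). ∎

We combine the two estimates, allowing an extra term that will represent a known lower bound on the estimator.

**Proposition 11.** *Let $W_q^2=\Omega_q^2+b^2q^{-2\gamma}$, with $b\ge0$ and $0\le\gamma\le\kappa$. Suppose that $W_q/\varepsilon_q\to\infty$.*

*(a) For a measurable family of filters $(\mu_\theta)_{\theta\in[0,1]}$ with a common constant $A$, and in particular for a single filter,*

$$\int_0^1|Q_q(\mu_\theta)-\bar Q_q(\mu_\theta)|\,d\theta=o(W_q^2)\qquad\text{for almost all }q .$$

*(b) If $\mu$ is as in Lemma 10, then*

$$\overline{\rm dens}\{q:Q_q(\mu)+b^2q^{-2\gamma}<\eta W_q^2\}\le C_{a,\kappa}\,\eta^{1/(2\kappa)} .$$

*Proof.* For $M\le q<2M$ we have $2^{-\kappa}W_M\le W_q\le W_M$. Note also that a set occupying a proportion at most $p+o(1)$ of each such block has upper density at most $2p$.

Let $\zeta_M=L\varepsilon_M/W_M$, which tends to zero. By Proposition 9 and Minkowski's inequality, the integral in (a) has root mean square $O(\zeta_MW_M^2)$ over the block. It therefore exceeds $\zeta_M^{1/2}W_M^2$ for a proportion $O(\zeta_M)$ of the block. This proves (a).

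For (b), we may assume $\eta\le1/4$. By (a), it suffices to count those $q$ with $\bar Q_q+b^2q^{-2\gamma}<2\eta W_q^2$. For such $q$ we have $W_q^2\le2\Omega_q^2\le2\Omega_M^2$, and so $\bar Q_q<4\eta\Omega_M^2$. Moreover, on every block containing such a $q$, we have $L\varepsilon_M/\Omega_M=O(\zeta_M)$. Lemma 10 now gives the result. ∎

### 7.2 Proofs for Section 4

Extend $g$ to an odd function of period $2$, and set $F(y)=g(2y)$. Then $F\in\mathcal C^s(\mathbb T)$. For $s>1$, this holds because the derivative of the extension is the even extension of $g'$. Take $\kappa=2$ and $q=2N$, so that $\Omega_q=\omega_N$. Restricting to even $q$ at most doubles upper densities.

Consider the filters

$$\mu=\delta_{-1}-2\delta_0+\delta_1,\qquad\mu_\theta=\delta_\theta-(1-\theta)\delta_0-\theta\delta_1 .$$

The second differences of the extension vanish at $0$ and $1$. Hence

$$D_N:=\frac1N\sum_{n=1}^{N-1}d_n^2=Q_{2N}(\mu),\qquad E_N:=\|f-m_N\|_2^2=\int_0^1Q_{2N}(\mu_\theta)\,d\theta. \tag{11}$$

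We have $|\hat\mu(\xi)|=4\sin^2(\pi\xi)\ge16\langle\xi\rangle^2$. Direct integration gives $\int_0^1|\hat\mu_\theta(\xi)|^2\,d\theta=\phi(\xi)$.

We claim that

$$\phi(\xi)\ge\tfrac2{15}\sin^4(\pi\xi),\qquad c\min\{1,|\xi|\}^4\le\phi(\xi)\le C\min\{1,|\xi|\}^4. \tag{12}$$

Put $y=\pi|\xi|$. For $0<y\le\pi/2$, the Laurent series $\sin^{-2}y=y^{-2}+\frac13+\frac{y^2}{15}+\cdots$ has positive coefficients. Therefore

$$\phi(\xi)=2\sin^2y\,\big(\sin^{-2}y-y^{-2}-\tfrac13\big)\ge\tfrac2{15}y^2\sin^2y\ge\tfrac2{15}\sin^4y .$$

For $y\ge\pi/2$, we have $\phi(\xi)\ge4/3-8/\pi^2>1/2$. These give both lower bounds in (12), and the upper bound follows from (7).

*Proof of Theorem 1.* First suppose (H2). By (1),

$$\hat\sigma^2_{\rm ICV}=\tfrac N2D_N-\tfrac12d_1^2,\qquad d_1^2=O(N^{-2s})=O(N\varepsilon_N^2)=o(N\omega_N^2).$$

Proposition 11(a), with $b=0$, gives (3) through (11). Proposition 11(b) gives (4). The remaining bounds follow from (3) and (12).

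Next suppose (H1). Since $N^2\omega_N$ is positive and non-decreasing, (H2) holds unless $s=3/2$ and $N^2\omega_N$ is bounded. In that case $\sum\nu^4c_\nu^2<\infty$, so $f''\in L^2$ and $\|f''\|_2^2=\pi^4\sum\nu^4c_\nu^2>0$. Then

$$N^3\hat\sigma^2_{\rm ICV}\to\tfrac12\|f''\|_2^2,\qquad N^4E_N\to\tfrac1{120}\|f''\|_2^2. \tag{13}$$

For twice continuously differentiable $f$, these limits follow from Taylor's theorem. They extend by density to $f''\in L^2$, because the square roots of the left sides are seminorms bounded by $C\|f''\|_2$.

By dominated convergence, the two main terms in (3) have the same asymptotics as in (13), and $N^4\omega_N^2\to\|f''\|_2^2/(16\pi^4)$. All assertions follow, in this case without exceptional $N$. ∎

*Proof of Theorem 2.* For $s>1$, equation (1) gives

$$\tfrac2N\hat\sigma^2_{\rm CV}=D_N+\big(2f'(1)^2+o(1)\big)N^{-3}. \tag{14}$$

Apply Proposition 11 with $\gamma=3/2$ and $b=4|f'(1)|$. Its hypothesis holds because $\varepsilon_N=o(N^{-3/2})$. Part (a) gives the upper bound and part (b) the lower bound.

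For $s\le1$ under (H2), equation (1) gives $\hat\sigma^2_{\rm CV}-\hat\sigma^2_{\rm ICV}=O(N^{-2s})=o(N\omega_N^2)$. ∎

*Proof of Corollary 3.* The upper bounds are (2). Hypothesis (H2) holds, so Theorem 1 gives the lower bound for ICV. For CV, use $\hat\sigma^2_{\rm CV}\ge\hat\sigma^2_{\rm ICV}$ if $s\le3/2$, and Theorem 2 otherwise.

For ML, the Cauchy–Schwarz inequality gives, for large $N$,

$$\hat\sigma^2_{\rm ML}\ge\tfrac N4D_N\ge\tfrac12\hat\sigma^2_{\rm ICV},\qquad \hat\sigma^2_{\rm ML}\ge\frac1N\max_nf_n^2\ge\frac{\|f\|_\infty^2}{2N}. \tag{15}$$

Use the first bound if $s\le1$ and the second if $s>1$. ∎

### 7.3 Proofs for Section 5.1

*Proof of Theorem 4.* For almost all $N$ we have $E_N\le C\omega_N^2$, so (5) follows from (4). By (3) and (12), for almost all $N$,

$$\hat\sigma^2_{\rm ICV}\le60NE_N+o(N\omega_N^2)=(60+o(1))NE_N .$$

This gives $R_N^{\rm ICV}\ge1/10-o(1)$. For non-linear $f\in C^2([0,1])$, (13) shows that $R_N^{\rm ICV}\to1/10$.

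For the last assertion, take

$$f(x)=\sum_{j\ge1}a_j\sin(2\pi\lambda_jx),\qquad a_j=2^{-j}\lambda_j^{-s}.$$

The series converges in $\mathcal C^s$. Since $s<2$, we can choose integers $\lambda_j$ increasing so quickly that

$$\lambda_j^{-2}\sum_{i<j}a_i\lambda_i^2+\sum_{i>j}a_i=o(a_j).$$

Fix $0<\beta\le1/2$, and let $(1-\beta)\lambda_j\le N\le\lambda_j$. For large $j$, uniformly in $n$,

$$|d_n|\le4a_j\sin^2(\pi\lambda_j/N)+o(a_j)\le C\beta^2a_j .$$

Thus $\hat\sigma^2_{\rm ICV}\le CN\beta^4a_j^2$. On the other hand, $\omega_N^2\ge a_j^2/2$, and $E_N\ge c\omega_N^2$ for almost all $N$. Therefore $R_N^{\rm ICV}\ge c\beta^{-4}$ on a set of upper density at least $\beta$, where $c$ is absolute. ∎

*Proof of Theorem 5.* For CV, take $b$ and $\gamma$ as in the proof of Theorem 2. For ML, take $\gamma=1$ and $b=\|f\|_\infty$. The hypothesis of Proposition 11 then holds because $\varepsilon_N=o(N^{-1})$ when $s>2/3$.

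In both cases, (14) or (15) gives

$$\hat\sigma^2\ge cN\big(D_N+b^2(2N)^{-2\gamma}\big)$$

for large $N$, with $c$ absolute. Proposition 11(a) and (12) give $E_N\le CW_{2N}^2$ for almost all $N$. Proposition 11(b) completes the proof. ∎

### 7.4 Proofs for Section 5.2

Both constructions choose integers $2\le M_1<M_2<\cdots$ inductively and use the set

$$\mathcal N=\bigcup_j\big(\mathbb N\cap[M_j/j,M_j]\big),$$

which has upper density one. Constants $C_j$ may depend on $j$ and on $M_1,\dots,M_{j-1}$, but not on $M_j$.

*Proof of Theorem 6.* By quasi-uniformity, $x_1\ge c_0/N$ for some $c_0\in(0,1]$. Choose a non-zero smooth function $\psi\ge0$ supported in $(0,1)$, and set

$$f(x)=x+\sum_{j\ge1}2^{-j}M_j^{-s}\psi(M_jx/c_0).$$

The series converges in $\mathcal C^s$. Let $S_j$ be the smooth function obtained by deleting all terms of index at least $j$.

For $N\le M_j$, the functions $f$ and $S_j$ agree on $\mathcal P_N$. By (2) and the usual error bound for linear interpolation,

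$$\hat\sigma^2\int_0^1k_N\le C_jN^{-2\bar s},\qquad\|S_j-m_N\|_\infty\le C_jN^{-2}.$$

Since $\psi\ge0$, we also have $\|f-S_j\|_2\ge C_j^{-1}M_j^{-s-1/2}$.

Now $s+1/2<\bar s\le2$. Hence, if $M_j$ is large enough, all $N\in[M_j/j,M_j]$ satisfy

$$\|f-m_N\|_2\ge C_j^{-1}M_j^{-s-1/2},\qquad R_N\ge C_j^{-1}M_j^{2\bar s-2s-1}\ge j .$$

This proves the theorem. ∎

The position of the bumps near $0$ is not essential for equispaced grids. They could be placed in $(\frac12,\frac12+\frac1{2M_j})$, which contains no fraction with denominator at most $M_j$.

*Proof of Theorem 7.* Let $Z_j$ consist of $0$ and the points of $\mathcal P_1,\dots,\mathcal P_{M_j}$, and put $h_j=M_j^{-\rho}/j$. Let $\psi_j$ be the indicator of $\{x\in\mathbb R:\operatorname{dist}(x,Z_j)\ge2h_j\}$, convolved with a fixed smooth probability density rescaled to $[-h_j,h_j]$.

Then $0\le\psi_j\le1$, and $\psi_j$ vanishes on $Z_j$. It equals $1$ outside a set of measure at most $6h_j\#Z_j=O(1/j)$. Its $r$th derivative is $O(h_j^{-r})$, so

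$$f=\sum_{j\ge1}2^{-j}h_j^s\psi_j$$

converges in $\mathcal C^s$.

Define $S_j$ as before. For $N\le M_j$, the functions $f$ and $S_j$ agree on $\mathcal P_N$. Therefore, uniformly in $x$,

$$|S_j-m_N|+\hat\sigma_{\rm ICV}\sqrt{k_N}\le C_jN^{-2}.$$

Wherever $\psi_j=1$, we have $f-S_j\ge2^{-j}h_j^s$. Since $\rho s<2$, we can choose $M_j$ so large that

$$2^{-j}h_j^s>(j+1)C_j(j/M_j)^2 .$$

For $N\in[M_j/j,M_j]$, it follows that $|f-m_N|>j\hat\sigma_{\rm ICV}\sqrt{k_N}$ outside a set of measure $O(1/j)$. ∎

### 7.5 Proof for Section 5.3

*Proof of Theorem 8.* Take $F=f$, $q=N$ and $\kappa=2\tau$. In this proof, $\asymp$ denotes two-sided bounds with constants depending only on $\tau$.

*The estimator.* Put $G(\xi)=\sum_{r\in\mathbb Z}(\xi+r)^{-2\tau}$. The function $1/G$, extended by zero at the integers, is even, periodic and real analytic, and $1/G(\xi)\asymp\langle\xi\rangle^{2\tau}$. Hence $1/G=\hat\mu$ for a filter $\mu$ on $\mathbb Z$ with exponentially decaying weights, and Lemma 10 applies to $\mu$.

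The precision matrix $\mathsf P$ of the observations is circulant, with eigenvalues $N^{2\tau-1}/G(r/N)$ for $0\le r<N$. The zero eigenvalue reflects the flat prior. The leave-one-out residual is $(\mathsf Pf)_n/\mathsf P_{nn}$, and its variance is $1/\mathsf P_{nn}$. Moreover,

$$(\mathsf Pf)_n=N^{2\tau-1}T_{1/N}f(n/N),\qquad\mathsf P_{nn}\asymp N^{2\tau-1}.$$

Consequently $\hat\sigma^2_{\rm CV}\asymp N^{2\tau-1}Q_N(\mu)$.

*The error.* The posterior mean is the periodic spline interpolant of degree $2\tau-1$ (Wahba, 1990). It equals $\sum_{n\in\mathbb Z}f(n/N)\ell(Nx-n)$, where $\ell$ is the fundamental cardinal spline. This function decays exponentially, reproduces polynomials of degree less than $2\tau$, and has Fourier transform $\xi^{-2\tau}/G(\xi)$ (Schoenberg, 1973). Thus

$$\mu_\theta=\delta_\theta-\sum_n\ell(\theta-n)\delta_n$$

are filters with a common constant, and $E_N=\|f-m_N\|_2^2=\int_0^1Q_N(\mu_\theta)\,d\theta$.

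Put $w_r=(\xi+r)^{-2\tau}/G(\xi)$. These weights are non-negative and sum to one. Poisson summation gives

$$\phi_\tau(\xi):=\int_0^1|\hat\mu_\theta(\xi)|^2\,d\theta=(1-w_0)^2+\sum_{r\ne0}w_r^2\asymp(1-w_0)^2\asymp\min\{1,|\xi|\}^{4\tau}.$$

For the last step, note that $1-w_0\asymp|\xi|^{2\tau}$ when $|\xi|\le1/2$, and $w_0\le1/2$ otherwise.

*The ratio.* The integrated posterior variance equals the prior expectation of the squared error. Therefore

$$\int_0^1k_N=\sum_{\nu\ne0}\nu^{-2\tau}\phi_\tau(\nu/N)\asymp N^{1-2\tau},\qquad R_N^{\rm CV}\asymp\frac{E_N}{Q_N(\mu)} .$$

If $f$ is non-constant, then $N^{2\tau}\Omega_N$ is positive and non-decreasing. For $s>2\tau-1/2$, this implies $\Omega_N/\varepsilon_N\to\infty$. Proposition 11(a), with $b=0$, gives $E_N\asymp\Omega_N^2$ and $Q_N(\mu)\le C\Omega_N^2$ for almost all $N$. Proposition 11(b) gives the density bound.

For $s<2\tau-1/2$, repeat the proof of Theorem 6 with $c_0=1$, with $2\tau$ in place of $\bar s$, and without the term $x$. For the smooth functions $S_j$, Taylor's theorem gives $Q_N(\mu)+E_N\le C_jN^{-4\tau}$, which supplies both upper bounds used there. ∎
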